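\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Last Iterates of Extragradient and Extrapolation Methods\\ with Generalized Bregman Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we study the last iterates of Zhang's Bregman extragradient and Bregman extrapolation methods, whose kernel is an arbitrary strongly convex function on $\RR^d$, smooth or not. The question matters most for the sparse variants, because averaging can destroy their sparsity. For every kernel, we prove a last-iterate rate $\cO(k^{-\theta})$ with $\theta=2^{-d}/\mathrm{poly}(d)$, uniformly over monotone and relatively Lipschitz operators with a zero in a given ball. We then show that the exponential dependence on $d$ is real: on smooth convex-concave saddle point problems, the optimal last-iterate exponent of the sparse extragradient and sparse extrapolation methods is $2^{-\Theta(d)}$. On bilinear problems with $r$ distinct nonzero singular values, it lies between $2^{-r}/20$ and $2\cdot 2^{-r}$ once the dimension is large enough. By comparison, a random iterate has rate $\cO(k^{-1/4})$ in every dimension.
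\end{abstract}

\section{Introduction}
The extragradient method of Korpelevich \cite{Kor} and its one-call version due to Popov \cite{Pop} are basic algorithms for smooth convex-concave saddle point problems. Their averaged iterates converge at the rate $\cO(1/k)$, and Nemirovski \cite{Nem} established this rate for the extragradient method in non-Euclidean geometries. Building on the relative Lipschitzness of Cohen et al.\ \cite{CST}, Zhang \cite{Zhang} extended both methods, with the same rate, to Bregman distances generated by nonsmooth kernels. The kernel $\gamma\|u\|_1+\frac12\|u\|^2$ gives his sparse extragradient and sparse extrapolation methods. He observed that their iterates may be sparse, while the averages covered by his theory may be dense. This leaves a natural question: how good are the sparse iterates themselves?

For the Euclidean kernel, the residual of the last iterate has the tight rate $k^{-1/2}$ in every dimension \cite{GPDO,GLG,GTG,COZ}. For smooth kernels, Dang and Lan \cite{DL} bound the best iterate. For the linearized Bregman iteration, which applies the shrinkage operator to least squares problems, the residual is monotone \cite{OMDY}. None of these results applies to the sparse methods of \cite{Zhang}.

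The closest works concern matrix games on simplices. Cai et al.\ \cite{Cai24} proved that optimistic multiplicative weights and related dual averaging methods have no uniform last-iterate rate at all, even in $2\times2$ games; see also \cite{Cai25,Laz}. Very recently, Zou \cite{Zou} showed that the optimal \emph{best-iterate} exponent of optimistic multiplicative weights in $d\times d$ games lies between $2^{-\cO(d^2\log d)}$ and $2^{-\Omega(d)}$. Those slow examples use dual variables that become arbitrarily large. In the frameworks of \cite{Zhang} the dual variables stay bounded, so that source of slowness is absent.

In this paper, we first prove that both frameworks have a uniform polynomial last-iterate rate, with exponent $2^{-d}/\mathrm{poly}(d)$. The result covers all kernels and nonlinear operators allowed in \cite{Zhang}, with any constant step size in the interior of the ranges given there. Then we construct bilinear problems on which the sparse methods, started at the origin, stay almost optimal for $T$ iterations and afterwards have a residual of order at least $T^{-2^{-m}}$, where $m$ is proportional to the dimension. Thus an arbitrarily small shrinkage threshold lowers the optimal exponent from $1/2$ to $2^{-\Theta(d)}$. For bilinear problems with $r$ distinct nonzero singular values, we determine the exponent within a factor of $40$. Two ingredients of our bilinear results have counterparts in \cite{Zou}, namely a gap in the singular values and a chain of blocks whose time scales are related by squaring. There, ever slower blocks keep an error alive. Here, each block has to set off a faster one, which needs a different mechanism.

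Section \ref{se2} collects the tools, and Section \ref{se3} recalls the two methods. Section \ref{se4} contains the upper bounds. Section \ref{se5} contains the lower bound and the resulting exponents for saddle point problems, and Section \ref{se6} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{se2}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\one$ for the all-ones vector, $q_+$ for the componentwise positive part of $q$, and $A^\dagger$ for the pseudoinverse of $A$. The length of an interval $I$ is $|I|$. The shrinkage operator is $\cS_\gamma(p):=(p-\gamma\one)_+-(-p-\gamma\one)_+$, and $\cS:=\cS_1$.

\subsection{Bregman distance tools}
A \emph{kernel} is a function $\omega:\RR^d\to\RR$ that is strongly convex with some modulus $\mu>0$. On bounded sets, $\omega$ is Lipschitz and its subgradients are bounded. Its conjugate $\omega^*$ is differentiable, and $u=\nabla\omega^*(p)$ exactly when $p\in\partial\omega(u)$.

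\begin{definition}
For $v^*\in\partial\omega(v)$, the Bregman distance is $D_\omega^{v^*}(u,v):=\omega(u)-\omega(v)-\ip{v^*}{u-v}$.
\end{definition}

We use the standard bound $D_\omega^{v^*}(u,v)\ge\frac\mu2\|u-v\|^2$ and the three-point identity
\begin{equation}\label{three}
D_\omega^{u^*}(z,u)-D_\omega^{v^*}(z,v)+D_\omega^{v^*}(u,v)=\ip{v^*-u^*}{z-u}.
\end{equation}

\subsection{A linear algebra tool}
For a compact set $\cE\subset\RR^\nu$, let $\Delta(\cE):=\max\{|\det(E_1,\dots,E_\nu)|:E_i\in\cE\}$. The next fact is the one behind Auerbach bases and barycentric spanners \cite{AK}.

\begin{lemma}\label{span}
Let $\cE\subset\cE'\subset\RR^\nu$ be compact, and let $E_1,\dots,E_\nu$ attain $\Delta(\cE)>0$. Then each vector of $\cE'$ is a combination of the $E_i$ with coefficients of absolute value at most $\Delta(\cE')/\Delta(\cE)$. Moreover, every compact subset of $\RR^\nu$ contains at most $\nu$ vectors of which all its elements are combinations with coefficients in $[-1,1]$.
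\end{lemma}
\begin{proof}
The first claim is Cramer's rule. For the second, take $\cE'=\cE$ and work in the span of $\cE$.
\end{proof}

\section{Algorithmic frameworks}\label{se3}
Fix an operator $F:\RR^d\to\RR^d$, a kernel $\omega$, a step size $\alpha>0$, and a starting pair $u_0^*\in\partial\omega(u_0)$. In both methods of \cite{Zhang}, $u_k=\nabla\omega^*(u_k^*)$. The \emph{sparse} methods correspond to $\omega(u)=\gamma\|u\|_1+\frac12\|u\|^2$, for which $\nabla\omega^*=\cS_\gamma$.

\subsection{Bregman extragradient method}
This method (BEG) is
\begin{equation}
\bar u_k=\nabla\omega^*(u_k^*-\alpha F(u_k)),\qquad u_{k+1}^*=u_k^*-\alpha F(\bar u_k).
\end{equation}
With $p_k:=u_k^*$ and $\tilde p_k:=p_k$, it takes the form
\begin{equation}\label{common}
\bar p_k=p_k-\alpha F(\nabla\omega^*(\tilde p_k)),\qquad \bar u_k=\nabla\omega^*(\bar p_k),\qquad p_{k+1}=p_k-\alpha F(\bar u_k).
\end{equation}

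\subsection{Bregman extrapolation method}
With constant parameters and $u_{-1}=u_0$, this method (BEP) is
\begin{equation}
u_{k+1}^*=u_k^*-2\alpha F(u_k)+\alpha F(u_{k-1}).
\end{equation}
It also has the form \eqref{common}. To see this, set $p_k:=u_k^*-\alpha(F(u_k)-F(u_{k-1}))$, $\bar p_k:=u_{k+1}^*$ and $\tilde p_k:=\bar p_{k-1}$. Then $\bar u_k=u_{k+1}$ and $p_0=\tilde p_0=u_0^*$. We treat both methods at once through \eqref{common}, and call $\bar p_k$ a half step.

\section{Last-iterate properties of the algorithmic frameworks}\label{se4}
We keep the assumptions of \cite{Zhang}, except that the step size bounds are strict.

\begin{assumption}\label{as1}
For all $u,v,z\in\RR^d$, $u^*\in\partial\omega(u)$ and $v^*\in\partial\omega(v)$,
$$\ip{F(v)-F(u)}{v-z}\le\lambda\big(D_\omega^{u^*}(v,u)+D_\omega^{v^*}(z,v)\big).$$
Moreover, $\lambda\alpha<1$ for BEG and $\lambda\alpha<\frac12$ for BEP.
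\end{assumption}

\begin{assumption}\label{as2}
The operator $F$ is monotone and has a zero $u^\circ$, with $\|u^\circ\|\le R$ and $\|u_0\|\le R$.
\end{assumption}

An $L$-Lipschitz operator satisfies the inequality of Assumption \ref{as1} with $\lambda=L/\mu$ \cite{CST}. In this section and its proofs, $C$ denotes constants that depend only on $d,\omega,\alpha,\lambda,R$, and on $L$ where Lipschitz continuity is assumed. In particular, they do not depend on $F$ or $k$. Since Assumption \ref{as1} is weaker than Lipschitz continuity, we measure accuracy in general by
$$\mathrm{gap}(u):=\sup_{\|z-u\|\le1}\ip{F(z)}{u-z}.$$

The first lemma restates the estimates of \cite[Propositions 4.1 and 4.2]{Zhang}, retaining the terms discarded there.

\begin{lemma}\label{energy}
Under Assumptions \ref{as1}--\ref{as2}, there are functions $\Phi_k(z)=\omega(z)-\ip{p_k}{z}+c_k$ and numbers $e_k\ge0$, with $e_{-1}=0$, such that for all $k\geq 0$ and $z$:
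\begin{itemize}
\item[(a)] $\alpha\ip{F(\bar u_k)}{\bar u_k-z}\le\Phi_k(z)-\Phi_{k+1}(z)$;
\item[(b)] $\Phi_k(z)\ge\frac\mu4\|z-u_k\|^2$ and $\Phi_k(u_k)\le Ce_{k-1}$;
\item[(c)] $\|\bar u_k-u_k\|+\|u_{k+1}-\bar u_k\|\le Ce_k$ and $\sum_ke_k^2\le C$;
\item[(d)] $u_k,\bar u_k,p_k,c_k$ are bounded by $C$. On each fixed ball, $F$ is bounded and $\Phi_k$ is Lipschitz, uniformly in $F$ and $k$.
\end{itemize}
\end{lemma}

The Euclidean proofs rest on a residual that is monotone or nearly so, and Section \ref{se5} shows that this property is lost here. Instead, we test the energies on the trajectory itself. The array $\Phi_k(\bar u_l)$ is nonnegative, has rank at most $d+2$, and is mostly small near its diagonal. The following lemma turns these facts into a bound on its last column.

\begin{lemma}\label{kernel}
Let $\nu\ge3$, and let $X,P:[0,\infty)\to\RR^\nu$ take values in the unit ball. Suppose that $X$ is constant on each $[k,k+1)$, that $P$ is affine on each $[k,k+1]$, and that $H(s,t):=\ip{X(s)}{P(t)}$ satisfies
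\begin{itemize}
\item[(i)] $H\ge0$;
\item[(ii)] $\ip{X(s)}{P'(t)}+\ip{X(t)}{P'(s)}\le0$ for all noninteger $s,t$;
\item[(iii)] $H(s,t)\le\sum_{s-2<k\le t}e_k$ for $s\le t$, where $e_k\ge0$ and $\sum_ke_k^2\le C_0$.
\end{itemize}
Let $\kappa:=360\nu^52^\nu$. For each integer $K\ge K_0(\nu,C_0)$, with $\epsilon:=K^{-1/\kappa}$, there is an interval $I\subset[0,K]$ such that $|I|\ge1/\epsilon$ and $\int_IH(s,K)\,ds\le\epsilon|I|$.
\end{lemma}

This yields our first main result.

\begin{proposition}\label{upper}
Under Assumptions \ref{as1}--\ref{as2}, the iterates of BEG and BEP satisfy, for all $k\ge1$,
\begin{equation}
\mathrm{gap}(u_k)\le Ck^{-\theta_d},\qquad \theta_d:=\frac{2^{-d}}{2880\,(d+2)^5}.
\end{equation}
If $F$ is also $L$-Lipschitz, then $\|F(u_k)\|\le Ck^{-\theta_d}$.
\end{proposition}

The dimension disappears from the exponent if we draw the iterate at random, or if the operator is affine with few singular values.

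\begin{proposition}\label{upper2}
Let Assumptions \ref{as1}--\ref{as2} hold, and let $F$ be $L$-Lipschitz. Then, for all $k\ge1$,
\begin{equation}\label{random}
\Big(\frac1k\sum_{i<k}\|F(u_i)\|^2\Big)^{1/2}\le Ck^{-1/4}.
\end{equation}
If $F$ is affine and its matrix has at most $r$ distinct nonzero singular values, then
\begin{equation}\label{affine}
\|F(u_k)\|\le Ck^{-2^{-r}/20}.
\end{equation}
\end{proposition}

\section{Last-iterate complexity for saddle point problems}\label{se5}

\subsection{Problem formulation and preliminary results}
Consider
\begin{equation}
\min_{x\in\RR^n}\max_{y\in\RR^n}f(x,y),\qquad F:=[\nabla_xf;-\nabla_yf],
\end{equation}
so that $d=2n$. Fix $L,R,\gamma>0$. Let $\cF_n$ be the class of differentiable convex-concave $f$ that have an $L$-Lipschitz operator $F$ and a saddle point of norm at most $R$. Let $\cB_{n,r}\subset\cF_n$ consist of the bilinear functions $\ip{x}{Qy}+\ip{g}{x}+\ip{g'}{y}$ for which $Q$ has at most $r$ distinct nonzero singular values. We run either sparse method from $u_0=u_0^*=0$, with a fixed step size satisfying $\alpha L<1$ for BEG and $\alpha L<\frac12$ for BEP.

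The hard instances come from \eqref{common} with $\gamma=1$ and $\alpha F(u)=Au-b$, where $A$ is skew-symmetric:
\begin{equation}\label{rec}
p_0=\tilde p_0=0,\qquad \bar p_k=p_k+b-A\cS(\tilde p_k),\qquad p_{k+1}=p_k+b-A\cS(\bar p_k).
\end{equation}

\begin{definition}\label{att}
Let $0<\theta\le1$. The pair $(n,\theta)$ is \emph{attainable} if for each $\varepsilon\in(0,\frac12]$ there are $c,C>0$ and a unit vector $\ell\in\RR^n$ with the following property. For every large integer $T$, with $\delta:=T^{-\theta}$, there are a skew-symmetric $A\in\RR^{n\times n}$, a vector $b$, and an integer $K\in[T,(1+\varepsilon)T]$ such that \eqref{rec} satisfies
\begin{itemize}
\item[(A1)] $\|A\|\le C\delta$ and $\|b\|_\infty\le2/T$;
\item[(A2)] $\|\cS(p_k)\|\le\varepsilon$ and $\|p_k-kb\|\le\varepsilon$ for $k\le K$;
\item[(A3)] $\ip{\ell}{p_{K+1}}\ge\max_{k\le K}\ip{\ell}{p_k}+c\delta$.
\end{itemize}
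\end{definition}

Condition (A3) says that a linear function of the dual iterate breaks its record, at a late time, with speed of order $\delta$. Seven more coordinates raise this speed to order $\sqrt\delta$.

\begin{lemma}\label{stage}
If $(n,\theta)$ is attainable, then so is $(n+7,\theta/2)$.
\end{lemma}

The idea is as follows. The shrinkage keeps the new primal coordinates exactly zero until the record is broken. Then they act as walls that close in on an oscillator of frequency $\sigma\asymp\sqrt\delta$. The walls supply energy at a rate of order $\delta$, and the algorithm dissipates it at a rate of order $\sigma^2$, so the oscillator can reach an amplitude of order one. This growth is gradual and does not yet give (A3). A second oscillator, at rest until then, is therefore switched on in parametric resonance with the first (see \cite[\S25]{Arn} for this classical instability). Its amplitude at least triples in each period, and so it breaks its own record with speed of order $\sigma$.

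\subsection{Iteration complexity results}
Iterating Lemma \ref{stage} gives our second main result.

\begin{proposition}\label{lower}
Let $m\ge0$ be an integer and $n\ge7m+2$. For either sparse method there is $c>0$ such that, for every large $T$, some bilinear $f\in\cF_n$ and some $k\in[T,2T]$ satisfy
\begin{equation}
\|F(u_k)\|\ge c\,k^{-2^{-m}}.
\end{equation}
If $n\ge12m+3$, then $f$ can be chosen in $\cB_{n,m+1}$.
\end{proposition}

For bilinear problems $\mathrm{gap}(u)=\|F(u)\|$, so the bound applies to both measures. As usual for worst-case bounds, the instance depends on $T$. Its Lipschitz constant can be made exactly $L$ by adding a decoupled term $Lx'y'$ in two more variables, which remain zero.

For a class $\cF$ of problems, define the optimal last-iterate exponent
$$\theta(\cF):=\sup\Big\{\theta:\ \sup_{f\in\cF}\ \sup_{k\ge1}\ k^\theta\|F(u_k)\|<\infty\Big\}.$$
Propositions \ref{upper}, \ref{upper2} and \ref{lower} together answer the question of the Introduction.

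\begin{proposition}\label{main}
For both sparse methods, every $\gamma>0$ and every $n\ge2$,
\begin{equation}\label{final}
\frac{4^{-n}}{2880\,(2n+2)^5}\le\theta(\cF_n)\le2^{-\lfloor(n-2)/7\rfloor}.
\end{equation}
Moreover, for $r\ge1$ and $n\ge12r-9$,
\begin{equation}
\tfrac1{20}\,2^{-r}\le\theta(\cB_{n,r})\le2\cdot2^{-r}.
\end{equation}
\end{proposition}

Thus the time after which all iterates are guaranteed to have residual at most $\epsilon$ grows like $\epsilon^{-2^{\Theta(n)}}$ as $\epsilon\to0$. By \eqref{random}, one such iterate already appears within $\cO(\epsilon^{-4})$ steps. A user who wants a sparse output should therefore keep the iterate with the smallest residual, which costs no further evaluation of $F$.

\section{Conclusion}\label{se6}
We have shown that the Bregman extragradient and extrapolation methods have a uniform polynomial last-iterate rate for every kernel, and that the optimal exponent of their sparse variants is exponentially small in the dimension. Up to the constant in $2^{-\Theta(d)}$, no kernel is worse than the sparse one. We have not determined that constant, nor whether the exponent $1/4$ in \eqref{random} is optimal.

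\section*{Appendix: The missing proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf The proof of Lemma \ref{energy}}:
Write $D_k(z):=D_\omega^{u_k^*}(z,u_k)$. For BEG, let $\Phi_k:=D_k$ and $e_k^2:=D_k(\bar u_k)+D_\omega^{\bar p_k}(u_{k+1},\bar u_k)$. Two uses of \eqref{three} give
$$\alpha\ip{F(\bar u_k)}{\bar u_k-z}=\Phi_k(z)-\Phi_{k+1}(z)+\alpha\ip{F(\bar u_k)-F(u_k)}{\bar u_k-u_{k+1}}-e_k^2.$$
By Assumption \ref{as1}, the last two terms add up to at most $-(1-\lambda\alpha)e_k^2$.

For BEP, let $e_k^2:=D_k(u_{k+1})$ and
$$\Phi_k(z):=D_k(z)-\alpha\ip{F(u_k)-F(u_{k-1})}{u_k-z}+\lambda\alpha e_{k-1}^2.$$
Assumption \ref{as1} gives $\Phi_k\ge(1-\lambda\alpha)D_k$, and \eqref{three} gives
\begin{align*}
\alpha\ip{F(\bar u_k)}{\bar u_k-z}={}&\Phi_k(z)-\Phi_{k+1}(z)\\
&+\alpha\ip{F(u_k)-F(u_{k-1})}{u_k-u_{k+1}}-\lambda\alpha e_{k-1}^2-(1-\lambda\alpha)e_k^2.
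\end{align*}
The second line is at most $-(1-2\lambda\alpha)e_k^2$.

This proves (a) and the first half of (b). At $z=u^\circ$ the left-hand sides are nonnegative. Hence $\Phi_k(u^\circ)\le C$ and $\sum e_k^2\le C$. Strong convexity now gives (c) and bounds $u_k$ and $\bar u_k$, and therefore $u_k^*$. Also $\Phi_k(u_k)\le e_{k-1}^2\le Ce_{k-1}$. Finally, Assumption \ref{as1} with $u=u^\circ$ and $z=v-F(v)/\|F(v)\|$ bounds $\|F(v)\|$ on each ball. The rest of (d) follows from the formulas for $p_k$ and $\Phi_k$. \qed

\bigskip
\noindent{\bf The proof of Lemma \ref{kernel}}:
Let $c:=1/(44\nu^2)$. Throughout, $K$ is large, so $\epsilon$ is small, and $C$ depends only on $\nu$ and $C_0$. For $a\in[0,K)$ define
\begin{gather*}
N_a(Y):=|\ip{Y}{P(K)}|+\int_a^K|\ip{Y}{P'(t)}|\,dt+\epsilon\|Y\|,\\
\cE_a:=\{Y:N_a(Y)\le1\}\cup\{Y:\|Y\|\le\epsilon^{2\nu+1}\},\qquad V(a):=\Delta(\cE_a).
\end{gather*}
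The sets $\cE_a$ increase with $a$, and
\begin{equation}\label{Vrange}
\epsilon^{\nu(2\nu+1)}\le V(a)\le\epsilon^{-\nu}.
\end{equation}
Each $Y\in\cE_a$ satisfies $|\ip{Y}{P(t)}|\le1$ on $[a,K]$. Define also the weights
$$m_a(s):=\epsilon+\max_{a\le t\le K}H(s,t)\in[\epsilon,2],\qquad m_a(I):=\int_Im_a(s)\,ds,\qquad M(a):=m_a([a,K]).$$
By (i) and the second part of Lemma \ref{span}, applied to $P([a,K])$, there are at most $\nu$ times $t_i\in[a,K]$ with $m_a(s)\le\epsilon+\sum_iH(s,t_i)$ for all $s$. Consequently,
\begin{equation}\label{mass}
m_a(I)\le\epsilon|I|+\nu\max_{a\le t\le K}\int_IH(s,t)\,ds.
\end{equation}

\emph{Step 1: averages of $X$.} Fix $a$ with $W:=K-a\ge\epsilon^{-4}$. For $I=[I^-,I^+]\subset[a,K]$ let
$$X_I:=\frac1{m_a(I)}\int_IX(s)\,ds,\qquad f_I(t):=\ip{X_I}{P(t)}.$$
Then $\epsilon\|X_I\|\le1$, and $0\le f_I\le1$ on $[a,K]$. Integrating (ii) over $s\in I$ gives
\begin{equation}\label{deriv}
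m_a(I)f_I'(t)\le\ip{X(t)}{P(I^-)-P(I^+)}\le m_a(t).
\end{equation}
For $j\ge0$, define $a_j$ by $m_a([a_j,K])=2^{-j}M(a)$, and put $G_j:=V(a_j)/V(a)$. Suppose that $m_a(I)\ge2^{-j}M(a)$. By \eqref{deriv}, $\int_{a_j}^K(f_I')_+\le1$, and hence
\begin{equation}\label{four}
N_{a_j}(X_I)=f_I(a_j)+2\int_{a_j}^K(f_I')_++\epsilon\|X_I\|\le4.
\end{equation}
Let $E_1,\dots,E_\nu$ attain $V(a)$. For an interval $J$, let $v(J)$ be the sum of $\int_J|\ip{E_i}{P'}|$ over those $i$ with $N_a(E_i)\le1$. By Lemma \ref{span} and \eqref{four}, the coefficients of $X_I$ in this basis are at most $4G_j$ in absolute value. Therefore
\begin{equation}\label{osc}
|f_I(t)-f_I(t')|\le4G_j\big(v([t,t'])+2\nu\epsilon^{2\nu+1}\big),\qquad a\le t\le t'\le K.
\end{equation}

\emph{Step 2: the case where $V$ grows slowly.} Let $h$ be the least integer with $2^h\ge\epsilon^{-3}\sqrt W$. Since $W\le K$, we have $h\le C\log(1/\epsilon)$. We claim that $I_0:=[a,a_1]$ satisfies the conclusion of the lemma if
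\begin{equation}\label{slow}
G_j\le\min\{2^{cj},\epsilon^{-2\nu}\}\qquad\text{for }1\le j\le h.
\end{equation}
If $N_a(E_i)\le1$ and $E_i$ contributes $v_i$ to $v(I_0)$, then $E_i/(1-v_i)\in\cE_{a_1}$. Thus $1/(1-v_i)\le G_1\le2^c$, so that $v_i\le c$ and $v(I_0)\le c\nu$.

We now use a dyadic summation of the kind familiar from Young integration \cite{You}. For $1\le j\le h$, split $I_0$ into $2^{j-1}$ intervals $I$ of equal weight $m_a(I)$, and let $A_j$ be the mean of the numbers $f_I(I^+)$. If $I'$ and $I''$ are the left and right halves of $I$ by weight, then $f_I=\frac12(f_{I'}+f_{I''})$. By \eqref{osc},
$$A_j-A_{j+1}=2^{-j}\sum_I\big(f_{I'}(I^+)-f_{I'}((I')^+)\big)\le4G_{j+1}\big(2^{-j}c\nu+\nu\epsilon^{2\nu+1}\big).$$
At level $h$ the intervals have length at most $2^{-h}M(a)/\epsilon\le2\epsilon^2\sqrt W$. Hence (iii), the Cauchy--Schwarz inequality and $W\ge\epsilon^{-4}$ give
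$$A_h=\frac2{M(a)}\sum_I\int_IH(s,I^+)\,ds\le\frac{2(2\epsilon^2\sqrt W+2)}{\epsilon W}\sum_{a-2<k\le K}e_k\le C\epsilon.$$
Summing over $j$ and using \eqref{slow}, we obtain $f_{I_0}(a_1)=A_1\le7c\nu+C\epsilon\log(1/\epsilon)$.

Next we bound $f_{I_0}$ on all of $[a,K]$. Put $\tau:=4G_1(c\nu+2\nu\epsilon^{2\nu+1})$. For $t\in I_0$, \eqref{osc} gives $f_{I_0}(t)\le A_1+\tau$. For $t>a_1$, integrate the first inequality of \eqref{deriv} over $[a_1,t]$:
$$\tfrac12M(a)\big(f_{I_0}(t)-A_1\big)\le\big\langle m_a([a,t])X_{[a,t]}-m_a(I_0)X_{I_0},\,P(a)-P(a_1)\big\rangle\le\tfrac32M(a)\tau.$$
Here we applied \eqref{osc} with $j=1$ to both $[a,t]$ and $I_0$. Thus $f_{I_0}\le A_1+3\tau\le22c\nu=1/(2\nu)$ on $[a,K]$.

Now \eqref{mass} yields $m_a(I_0)\le2\epsilon|I_0|$. Since $m_a(s)\ge\epsilon+H(s,K)$, we get $\int_{I_0}H(s,K)\,ds\le\epsilon|I_0|$. Also $|I_0|\ge M(a)/(4\epsilon)\ge W/4\ge1/\epsilon$. The claim is proved.

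\emph{Step 3: finding a suitable $a$.} If \eqref{slow} fails at some $j$, we move from $a$ to $a':=a_j$. There are two kinds of moves.

In the first kind, $G_j>2^{cj}$. Apply \eqref{four} with $a'$ in place of $a$ and with $j=0$. It shows that $Y:=M(a')^{-1}\int_{a'}^KX$ has $N_{a'}(Y)\le4$. Lemma \ref{span} then gives $\ip{Y}{P(t)}\le4\nu G_j$ on $[a,K]$. By \eqref{mass},
$$2^{-j}M(a)=m_a([a',K])\le\epsilon(K-a')+4\nu^2G_jM(a')\le5\nu^2G_jM(a').$$
Since $5\nu^2\le4^\nu$ and $2\le2^j<G_j^{1/c}$, this implies $M(a)/M(a')\le G_j^{3\nu/c}$.

In the second kind, $G_j>\epsilon^{-2\nu}$. Here we use $j\le h$ and $W\le M(a)/\epsilon$ to get
$$M(a')\ge\epsilon(K-a')\ge\epsilon2^{-h-1}M(a)\ge\epsilon^6\sqrt{M(a)}.$$

Start from $a=0$ and follow $x:=\log M(a)/\log(1/\epsilon)$, which is initially at least $\kappa-1$. By \eqref{Vrange}, the product of the factors $G_j$ over all moves is at most $\epsilon^{-2\nu(\nu+1)}$. So there are at most $\nu$ moves of the second kind, and each replaces $x$ by at least $x/2-6$. The moves of the first kind lower $x$ by at most $6\nu^2(\nu+1)/c\le352\nu^5$ in total. At every stage, therefore,
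$$x\ge2^{-\nu}(\kappa-1)-12-352\nu^5\ge5,$$
and the requirement $K-a\ge M(a)/2\ge\epsilon^{-4}$ is preserved. Each move multiplies $V$ by at least $2^c$, so the process stops. It stops at a point where \eqref{slow} holds, and Step 2 applies. \qed

\bigskip
\noindent{\bf The proof of Proposition \ref{upper}}:
Let $\nu=d+2$ and $u(s):=\bar u_{\lfloor s\rfloor}$. With a large constant $C_1$, put
$$X(s):=C_1^{-1}\big(\omega(u(s)),u(s),1\big),\qquad P(k):=C_1^{-1}(1,-p_k,c_k),$$
and interpolate $P$ linearly. By Lemma \ref{energy}(d) these vectors lie in the unit ball, and $H(s,k)=C_1^{-2}\Phi_k(u(s))$. Condition (i) of Lemma \ref{kernel} follows from (b). Condition (ii) follows from (a) and monotonicity:
$$(\Phi_{k+1}-\Phi_k)(\bar u_l)+(\Phi_{l+1}-\Phi_l)(\bar u_k)\le-\alpha\ip{F(\bar u_k)-F(\bar u_l)}{\bar u_k-\bar u_l}\le0.$$
Condition (iii), with $Ce_k$ in place of $e_k$, follows from (c) and $\Phi_k(\bar u_l)\le Ce_{k-1}+C\|\bar u_l-u_k\|$.

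Let $K$ be large, and let $I$ be the interval given by Lemma \ref{kernel}. By (b), the mean of $\|u(s)-u_K\|$ over $I$ is at most $C\sqrt\epsilon$. For $\|z-u_K\|\le1$, monotonicity and the telescoping of (a) give
$$\ip{F(z)}{u_K-z}\le C\sqrt\epsilon+\frac1{|I|}\int_I\ip{F(u(s))}{u(s)-z}\,ds\le C\sqrt\epsilon+\frac C{|I|}\le C\sqrt\epsilon.$$
Since $\alpha F(\bar u_k)=p_k-p_{k+1}$, we also have $\|\int_IF(u(s))\,ds\|\le C$. For Lipschitz $F$ this gives $\|F(u_K)\|\le C/|I|+C\sqrt\epsilon\le C\sqrt\epsilon$. Finally, $\sqrt\epsilon=K^{-\theta_d}$, and the indices $K<K_0$ are absorbed into $C$. \qed

\bigskip
\noindent{\bf The proof of Proposition \ref{upper2}}:
On a block $J$ of $w$ consecutive indices, the mean of $F(\bar u_i)$ has norm at most $C/w$, because the $p_i$ are bounded. By Lemma \ref{energy}(c), all $u_i$ and $\bar u_i$ with $i\in J$ lie within $C\sum_{l\in J}e_l$ of one another. Hence $\|F(u_i)\|^2\le C/w^2+Cw\sum_{l\in J}e_l^2$ for $i\in J$. Summing over blocks with $w=\lceil k^{1/4}\rceil$ proves \eqref{random}.

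Now let $F(u)=A(u-u^\circ)$. Let $t$ be the largest integer with $t^{10\cdot2^r}\le k$; we may assume $t\ge2$. Put $w_i:=t^{5\cdot2^i-4}$, so that $w_{i+1}=t^4w_i^2$. One of the $r+1$ disjoint intervals $(t/w_{i+1},t/w_i]$, $0\le i\le r$, contains no singular value of $A$. Fix such an $i$, and set $w:=w_i$ and $W:=t^2w^2\le k$.

Split the $W$ indices preceding $k$ into $t^2w$ blocks of length $w$. One block $J$ has $\sum_Je_l^2\le C/(t^2w)$, and hence $\sum_Je_l\le C/t$. Let $j$ be its last index, and let $\hat u$ be the mean of $\bar u_l$ over $J$. Then $\|\hat u-u_j\|\le C/t$ and $\|F(\hat u)\|\le C/w$.

Let $\Pi$ be the orthogonal projector onto the right singular vectors with singular values above $t/w$, and put $z:=\hat u-\Pi(\hat u-u^\circ)$. By the choice of $i$,
$$\|z-\hat u\|\le C/t,\qquad \|F(z)\|\le Ct/w_{i+1}=C/(tW).$$
Lemma \ref{energy} and monotonicity give $\Phi_k(z)\le\Phi_j(z)+CW\|F(z)\|\le C/t$. Thus $\|F(u_k)\|\le\|F(z)\|+L\|u_k-z\|\le Ct^{-1/2}$, which is \eqref{affine}. \qed

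\bigskip
\noindent{\bf The proof of Lemma \ref{stage}}:
Given $\varepsilon$, take $A,b,K,\ell,c$ and $\delta=T^{-\theta}$ from Definition \ref{att} with tolerance $\varepsilon/2$. By (A1), (A2) and induction, its full and half steps up to index $K$ have length $\cO(\delta)$. We choose a large constant $\Lambda$, then a constant $a>0$ with $a\Lambda$ small, and finally let $T$ be large. In this proof $C$ denotes constants independent of $\Lambda,a,T$, and $C_0$ denotes absolute constants. The symbol $o(\cdot)$ refers to $T\to\infty$. Put
$$\sigma:=\sqrt{a\delta},\qquad \beta:=\big(1/a-2-\Lambda\ip{\ell}{p_K}\big)/K.$$
Then $\delta=o(\sigma)$ and $|a\beta K-1|\le Ca\Lambda\le\frac12$.

\emph{Step 1: the enlarged system.} For $\xi=(x,v,y,w,z)\in\RR^5$, with $\varrho:=\sqrt3/2$, define
$$N\xi:=\Big(\tfrac x{\sqrt2}+\varrho y,\ \tfrac x{\sqrt2}-\varrho y,\ -x,\ v,\ -v,\ \varrho w-z,\ -\varrho w-z\Big),\qquad J\xi:=(v,-x,w,-y,0).$$
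The matrix $N$ is injective and $J$ is skew-symmetric. Let $\xi^\circ:=(-1,0,0,\eta,\zeta)$, where $\eta,\zeta\in[0,1]$ will be fixed in Step 4. Set
\begin{equation}\label{new}
B:=\begin{pmatrix}I&0\\a\Lambda\one\ell^\top&N\end{pmatrix},\quad
A':=B\begin{pmatrix}A&0\\0&-\sigma J\end{pmatrix}B^\top,\quad
b':=B\binom{b}{a\xi^\circ/K}+\binom0{a\beta\one}.
\end{equation}
Then $A'$ is skew-symmetric and $\|A'\|\le C\sigma$. The new entries of $b'$ are at most $(1+Ca\Lambda)/T$ in absolute value. So (A1) holds with exponent $\theta/2$.

We describe the iteration for $(A',b')$ in the variables $Z=(p,\xi,s)\in\RR^n\times\RR^5\times\RR$. Write $q:=s\one+N\xi$, and define a vector field $U$ by
\begin{equation}\label{field}
U_p:=b-A\big(\cS(p)+a^2\Lambda\|q_+\|_1\ell\big),\quad U_\xi:=\xi^\circ/K+\sigma JN^\top q_+,\quad U_s:=\Lambda\ip{\ell}{U_p}+\beta.
\end{equation}
Starting at $Z_0=\tilde Z_0=(0,0,-1/a)$, let
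$$\bar Z_k=Z_k+U(\tilde Z_k),\qquad Z_{k+1}=Z_k+U(\bar Z_k),$$
where $\tilde Z_k=Z_k$ for BEG and $\tilde Z_k=\bar Z_{k-1}$ for BEP. As long as $aq\ge-2\cdot\one$, we have $\cS(\one+aq)=aq_+$. Substitution then shows that $p':=(p,\one+aq)$ follows \eqref{rec} for $(A',b')$ from the origin. We check the condition on $aq$ in Step 2.

Up to index $K$ the new coordinates are inactive, that is, $q_+=0$ at full and half steps. Indeed, while this holds, $p_k$ is the old trajectory and $\xi_k=k\xi^\circ/K$, so $N\xi_k\le\one$. By (A3),
$$s_k=-2+\Lambda\ip{\ell}{p_k-p_K}-\beta(K-k)\le-2+o(1).$$
Hence $q$ stays below $(-1+o(1))\one$, which closes the induction. We have $s_K=-2$ and $\xi_K=\xi^\circ$.

\emph{Step 2: storing energy.} The \emph{window} consists of the indices $k\ge K$ before $s_k$ first exceeds $1$. We show by induction that
\begin{equation}\label{boot}
\|q_+\|\le9,\qquad \|p-p_K\|\le\Lambda^{-1/2}
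\end{equation}
at its full and half steps. These bounds hold at $\tilde Z_K$ and $Z_K$. Wherever they hold, $\|U_p\|\le C\delta$, and $U_p$ differs from the old increment $p_{K+1}-p_K$ by at most $C\delta(\Lambda^{-1/2}+a^2\Lambda+\delta)\le c\delta/2$. By (A3), therefore,
\begin{equation}\label{speed}
\beta+2\delta\le\beta+c\Lambda\delta/2\le U_s\le C_1\delta,
\end{equation}
where $C_1\geq 2$ depends on $\Lambda$ and $a$ but not on $T$. So $k-K\le\min\{6/(c\Lambda\delta),6aK\}$ in the window, and $\|p-p_K\|\le C/\Lambda$. This improves the second bound in \eqref{boot}.

For the first bound, consider
$$\rho(q):=\max\{\ip{g}{q}:g\ge0,\ \|g\|=1\}.$$
It equals $\|q_+\|$ if $q_+\ne0$, and $\max_iq_i$ otherwise. In either case $q_+$ is a multiple of any maximizer $g$. Hence $\ip{g}{\Omega q_+}=0$ for the skew-symmetric matrix $\Omega:=NJN^\top$. Now
$$q_{k+1}-q_k=(s_{k+1}-s_k)\one+N\xi^\circ/K+\sigma\Omega(\bar q_k)_+,$$
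and $\bar q_k$ is within $C_0\sigma$ of both $q_k$ and $q_{k+1}$. If $g$ is a maximizer at either of these points, then by \eqref{speed}
$$\big|\ip{g}{q_{k+1}-q_k}-\|g\|_1(s_{k+1}-s_k)\big|\le C_0(1/K+\sigma^2)\le C_0a(2\beta+\delta)\le\tfrac14(s_{k+1}-s_k).$$
The number $\ip{g}{q_{k+1}-q_k}$ is a lower bound for $\rho(q_{k+1})-\rho(q_k)$ when $g$ is a maximizer at $q_k$, and an upper bound when $g$ is a maximizer at $q_{k+1}$. Since $1\le\|g\|_1\le\sqrt7$,
$$\tfrac34(s_{k+1}-s_k)\le\rho(q_{k+1})-\rho(q_k)\le3(s_{k+1}-s_k).$$
As $\rho(q_K)=-1$ and $s_K=-2$, it follows that in the window
\begin{equation}\label{stored}
\|(q_k)_+\|\le8,\qquad\text{and}\qquad\|(q_k)_+\|\ge\tfrac12\ \text{ if }s_k\ge0.
\end{equation}
Half steps differ from full steps by $o(1)$, so \eqref{boot} is proved.

In the window, $N\xi\le11\cdot\one$ and $0\le z\le2$, and these inequalities force $\|\xi\|\le C_0$. Before the window, $\|\xi\|\le C_0$ and $s\ge-1/a-C\Lambda$. Thus $aq\ge-2\cdot\one$ throughout, as required. Up to the end of the window we also have $k\le(1+6a)K\le(1+\varepsilon)T$ and
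$$\cS(p_k')=\big(\cS(p_k),a(q_k)_+\big),\qquad p_k'-kb'=B\big(p_k-kb,\ a(\xi_k-k\xi^\circ/K)\big).$$
Both vectors have norm at most $\varepsilon/2+C/\Lambda+Ca\Lambda\le\varepsilon$. Hence (A2) holds for any final index in the window. It remains to obtain (A3).

\emph{Step 3: one period.} Let $Y:=(y,w)$. Writing out \eqref{field}, we find
\begin{equation}\label{comp}
\begin{aligned}
U_x&=\sigma\big(v+\cO(|s|)\big)-1/K,&U_v&=-\sigma\big(x+\cO(|s|+|y|)\big),\\
U_y&=\tfrac32\sigma\chi'w,&U_w&=-\tfrac32\sigma\chi y+\eta/K.
\end{aligned}
\end{equation}
All constants in $\cO(\cdot)$ are absolute in this step. The factors $\chi,\chi'\in[0,1]$ are difference quotients of the positive part. We may take $\chi=1$ if $s+x/\sqrt2>|y|$, and $\chi=0$ if $s+x/\sqrt2<-|y|$. Likewise, $\chi'=1$ if $s-z\ge|w|$, and $\chi'=0$ if $s-z<-|w|$.

The second line of \eqref{comp} gives
\begin{equation}\label{Ystep}
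\|\bar Y_k-Y_k\|+\|Y_{k+1}-Y_k\|\le C_0\sigma(\|Y_k\|+\eta),
\end{equation}
by induction together with $\|\tilde Y_k\|\le2(\|Y_k\|+\eta)$. So there is an absolute constant $C_*\ge1$ such that, whenever $\max\{|y_j|,\eta\}\le w_j$, we have $\|Y\|\le C_*w_j$ during the next $7/\sigma$ steps.

Let $c_0>0$ be a small absolute constant. Suppose that $0\le s\le2c_0$ and $\|Y\|\le C_*c_0$ during the $7/\sigma$ steps from an index $j$. When $s=0$, $Y=0$ and $z\ge0$, we have $\|q_+\|=\|(x,v)\|$. Hence \eqref{stored} gives $\frac14\le\|(x,v)\|\le9$ during these steps. By \eqref{comp} and the discrete Gronwall inequality, $(x_k,v_k)$ is within $\cO(c_0)$ of the clockwise rotation of $(x_j,v_j)$ through the angle $\tau=\sigma(k-j)$. Near $x=0$, the variable $x$ is strictly monotone, in the direction of the sign of $v$. Call $k$ a \emph{crossing} if $s_{k-1}\ge0$ and $x_{k-1}>0\ge x_k$. It follows that a crossing occurs among these steps, and that if $j$ is a crossing, the next one has $\tau=2\pi+\cO(c_0)$.

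\emph{Claim.} Let $j$ be a crossing with $s_j\le c_0$ and $\max\{|y_j|,\eta\}\le w_j\le c_0$. Suppose that $s-z\ge C_*w_j$ at the half steps with index in $[j+2C_1,j+7/\sigma]$. Then the next crossing $j'$ satisfies
\begin{equation}\label{turn}
6/\sigma\le j'-j\le7/\sigma,\qquad |y_{j'}|\le w_{j'},\qquad 3w_j\le w_{j'}\le6w_j.
\end{equation}

To prove this, note that $s$ changes by $o(1)$ in $7/\sigma$ steps, so the preceding paragraph applies. It gives $x_k=-\|(x_j,v_j)\|\sin\tau+\cO(c_0)$. Apart from $\cO(c_0/\sigma)$ steps, we therefore have $\chi'=1$, together with $\chi=0$ for $\tau\in(0,\pi)$ and $\chi=1$ for $\tau\in(\pi,2\pi)$. Consider the differential equation
$$\dot y=\tfrac32w,\qquad \dot w=-\tfrac32\,1_{(\pi,2\pi)}(\tau)\,y.$$
Its flow over $(0,\pi)$ is $(y,w)\mapsto(y+\frac{3\pi}2w,w)$, and over $(\pi,2\pi)$ it is $(y,w)\mapsto(-w,y)$. Each exceptional step contributes an error $\cO(\sigma w_j)$. By \eqref{Ystep}, each other step contributes $o(\sigma)w_j$. The Gronwall inequality gives
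$$(y_{j'},w_{j'})=\big(-w_j,\ y_j+\tfrac{3\pi}2w_j\big)+\cO(c_0w_j).$$
Since $3<\frac{3\pi}2-1$ and $\frac{3\pi}2+1<6$, a sufficiently small $c_0$ yields \eqref{turn}.

\emph{Step 4: releasing the energy.} First make a trial run with $\eta=0$ and $\zeta=1$. In this run $Y=0$, and the last two entries of $q$ are negative while $s<1$. Let $j_0$ be its first crossing. By Step 3, $0\le s_{j_0}=o(1)$. Now fix
$$\zeta:=(s_{j_0}+2C_1\delta)K/j_0,\qquad h:=\Big\lfloor\frac{c_0\sigma}{14C_1\delta}\Big\rfloor,\qquad\eta:=3^{-h}.$$
Then $\zeta=o(1)$, and $h$ is of order $\delta^{-1/2}$.

With these values, $z_k=\zeta k/K$. By \eqref{speed} and $\beta\ge1/K$, the quantity $s-z$ increases by between $2\delta$ and $C_1\delta$ in each full or half step of the window. Along the trial values of $s$, it equals $-2C_1\delta$ at $j_0$, and so it is at most $-C_1\delta$ at all earlier full and half steps. Since $\eta=o(\delta)$, induction shows that up to $j_0$ the last two entries of $q$ remain negative, $y=0$, $w_k=\eta k/K$, and $(p,x,v,s)$ agrees with the trial run. Thus $j_0$ is still a crossing, $y_{j_0}=0$, and $\eta\le w_{j_0}\le2\eta$. Moreover,
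\begin{equation}\label{open}
s-z\ge(k-j_0)\delta\quad\text{at the full and half steps of index }k\ge j_0+2C_1\text{ in the window}.
\end{equation}

Put $c_2:=c_0/(5C_1C_*)$. We apply the Claim at the successive crossings $j_0,j_1,\dots$, as long as $i<h$ and $w_{j_i}\le c_2$. To check its hypotheses, note that \eqref{turn} gives inductively
$$s_{j_i}\le o(1)+7C_1\delta i/\sigma\le c_0,\qquad |y_{j_i}|\le w_{j_i},\qquad 3^i\eta\le w_{j_i}\le2\cdot6^i\eta.$$
If $i\le h/2$, then $w_{j_i}\le2(\sqrt6/3)^h=o(\delta)$, and \eqref{open} gives the condition on $s-z$. If $i>h/2$, then \eqref{open} gives $s-z\ge3h\delta/\sigma\ge C_*c_2$, which again suffices.

Since $3^h\eta=1$, there is a first $i\le h$ with $w_{j_i}>c_2$, and it satisfies $i>h/2$. Fix an integer $l$ with $3^l\ge2C_*$. For all $k\le j_{i-l}$,
$$w_k\le C_*w_{j_{i-l-1}}\le C_*3^{-l}c_2\le c_2/2.$$
So the running maximum of $w$ gains more than $c_2/2$ within $7l/\sigma$ steps. Hence some $K'$ in the window satisfies
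$$w_{K'+1}\ge\max_{k\le K'}w_k+\frac{c_2}{14l}\,\sigma.$$
The difference of the last two entries of $p'$ is $2a\varrho w$, and $\sigma=\sqrt a\,T^{-\theta/2}$. Taking for the new $\ell$ the unit vector that defines this difference, we obtain (A3) with exponent $\theta/2$. \qed

\bigskip
\noindent{\bf The proof of Proposition \ref{lower}}:
The pair $(1,1)$ is attainable: take $A=0$, $b=1/(2T)$, $\ell=1$ and $K=T$. By Lemma \ref{stage}, so is $(7m+1,2^{-m})$. Take the resulting system $(A,b)$, with $\varepsilon$ small in terms of $m$ and $R/\gamma$. Unrolling \eqref{new}, we have
$$A=\hat BM\hat B^\top,\qquad M=\mathrm{diag}(0,-\sigma_1J,\dots,-\sigma_mJ),$$
where $\sigma_i$ is of order $T^{-2^{-i}}$. Since $N$ is injective and $a\Lambda\le1$ at every stage, $\hat B$ is injective, and $\|\hat B\|$ and $\|\hat B^\dagger\|$ are bounded in terms of $m$ alone.

For the second assertion only, we first equalize singular values. Append to $\hat B$ the $5m+1$ rows of $E:=(\|\hat B\|^2I-\hat B^\top\hat B)^{1/2}$, and append zeros to $b$. While the added dual coordinates lie in $[-1,1]$, they do not affect the others, and they equal $E\hat B^\dagger(p_k-kb)$. By (A2) they therefore stay in $[-1,1]$ up to index $K+1$, half steps included. The enlarged factor is a multiple of an isometry, so the enlarged $A$ has at most $m$ distinct nonzero singular values.

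In either case, the nonzero singular values of $A$ are at least of order $T^{-1/2}$, so $\|A^\dagger b\|=o(1)$. Let $R':=R/(2\gamma)$, and let $R'g$ be the orthogonal projection of $b$ onto $\ker A$. Put
$$\hat A:=\begin{pmatrix}A&g\\-g^\top&0\end{pmatrix},\qquad\hat b:=\binom b0,\qquad\hat z:=\binom{A^\dagger b}{R'}.$$
Then $\hat A$ is skew-symmetric and $\hat A\hat z=\hat b$. Since $g\in\ker A$, the only new nonzero singular value, if any, is $\|g\|$. By (A1) and (A2), the last dual coordinate moves by at most $4\sqrt n\,\varepsilon/(R'T)$ per step. It therefore also stays in $[-1,1]$ up to index $K+1$, and the other coordinates are unchanged. The dimension is now $7m+2$ or $12m+3$, and we pad with zeros to reach $n$.

Finally, let
$$f(x,y):=\alpha^{-1}\big(\ip{x}{\hat Ay}-\gamma\ip{\hat b}{x-y}\big),\qquad\text{so that}\qquad\alpha F(x,y)=[\hat Ay-\gamma\hat b;\ \hat Ax-\gamma\hat b].$$
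For large $T$ we have $\|\hat A\|\le\alpha L$, and the saddle point $\gamma[\hat z;\hat z]$ has norm at most $R$. So $f$ belongs to the required class. Since $\cS_\gamma(\gamma p)=\gamma\cS(p)$, both blocks of the dual sequence \eqref{common} equal $\gamma$ times the sequence \eqref{rec} for $(\hat A,\hat b)$. By (A3),
$$\alpha\|F(\bar u_K)\|\ge\gamma\|p_{K+1}-p_K\|\ge\gamma c\,T^{-2^{-m}}.$$
For BEP, $\bar u_K=u_{K+1}$. For BEG, $\|\bar u_K-u_K\|\le\alpha\|F(u_K)\|$, so $\|F(\bar u_K)\|\le2\|F(u_K)\|$. The assertion follows with $k=K+1$ and $k=K$, respectively. \qed

\begin{thebibliography}{99}\small
\bibitem{Arn} V. I. Arnold, \emph{Mathematical Methods of Classical Mechanics}, 2nd ed., Springer, 1989.
\bibitem{AK} B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, \emph{J. Comput. System Sci.} 74 (2008), 97--114.
\bibitem{Cai24} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng, Fast last-iterate convergence of learning in games requires forgetful algorithms, arXiv:2406.10631.
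\bibitem{Cai25} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng, On separation between best-iterate, random-iterate, and last-iterate convergence of learning in games, arXiv:2503.02825.
\bibitem{COZ} Y. Cai, A. Oikonomou, and W. Zheng, Finite-time last-iterate convergence for learning in multi-player games, \emph{NeurIPS}, 2022.
\bibitem{CST} M. B. Cohen, A. Sidford, and K. Tian, Relative Lipschitzness in extragradient methods and a direct recipe for acceleration, arXiv:2011.06572.
\bibitem{DL} C. D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, arXiv:1311.2776.
\bibitem{GPDO} N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, \emph{COLT}, 2020.
\bibitem{GLG} E. Gorbunov, N. Loizou, and G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, \emph{AISTATS}, 2022.
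\bibitem{GTG} E. Gorbunov, A. Taylor, and G. Gidel, Last-iterate convergence of optimistic gradient method for monotone variational inequalities, \emph{NeurIPS}, 2022.
\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, \emph{Ekonom. i Mat. Metody} 12 (1976), 747--756.
\bibitem{Laz} J. Lazarsfeld, A. Barakat, G. Piliouras, A. Varvitsiotis, and A. Wibisono, When and why is optimistic multiplicative weights slow? The geometry of energy dissipation, arXiv:2605.13242.
\bibitem{Nem} A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, \emph{SIAM J. Optim.} 15 (2004), 229--251.
\bibitem{OMDY} S. Osher, Y. Mao, B. Dong, and W. Yin, Fast linearized Bregman iteration for compressive sensing and sparse denoising, arXiv:1104.0262.
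\bibitem{Pop} L. D. Popov, A modification of the Arrow--Hurwicz method for search of saddle points, \emph{Math. Notes} 28 (1980), 845--848.
\bibitem{You} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, \emph{Acta Math.} 67 (1936), 251--282.
\bibitem{Zhang} H. Zhang, Extragradient and extrapolation methods with generalized Bregman distances for saddle point problems, arXiv:2101.09916.
\bibitem{Zou} Z. Zou, Dimension-dependent best-iterate convergence of optimistic multiplicative weights, arXiv:2612.26146.
\end{thebibliography}

\end{document}
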